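# A Square-Root Law for the Value of Dynamic Pricing in Jackson Networks at Moderate Load

Claude

*Autonomous unpublished manuscript*

## Abstract

We study pricing in an open Jackson network of reusable resources when waiting is costly. Prices control the external arrivals, while routing and service rates are fixed. We assume comparable service rates, bounded server counts, a bounded expected number of returns to each resource, and utilizations bounded away from zero and one. If a customer makes $L$ visits on average, her mean sojourn time under static (possibly randomized) pricing is of order $L$. We prove that no non-anticipating pricing or admission policy with the same throughput reduces it by more than $\tilde O(\sqrt L)$, whatever the size and shape of the network. If customers enter only at the first of $L$ layers and advance one layer at a time, the bound improves to $\tilde O(L^{1/3})$. Both exponents are attained. The main tool is a $\tilde O(t^{2/3})$ bound on the fluctuations of a customer's marginal congestion cost over a horizon $t$, valid on every network in this class.

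## 1 Introduction

A firm that sells sequences of reusable resources, such as cloud services, can adjust its prices as queues build up. Jia, Shi and Shen (2022) model such a firm as a Jackson network and design algorithms that learn a good price. Their analysis rests on the fact that the revenue rate of the best static price bounds that of every state-dependent policy. This fact holds because their objective does not charge for waiting.

Once waiting is charged, static pricing need not be optimal. The firm can sell when the road ahead is clear, and it can make arrivals more regular than a Poisson stream. The optimal policy then depends on every queue in the network. We ask how much of the waiting cost this control can remove.

### 1.1 Main Results and Contributions

Our results hold for price-independent routing and service rates, under the boundedness and load conditions of Assumptions 1 and 2. The constants depend on nothing else.

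1. **General routing.** At equal throughput, any policy saves at most $\tilde O(\sqrt L)$ units of time per customer, where $L$ is the mean number of visits (Theorem 1). Cycles, overtaking, multiple servers and arbitrarily many controlled entrances are allowed. Static pricing therefore loses only an $\tilde O(L^{-1/2})$ fraction of the waiting cost (Corollary 1).
2. **One entrance layer.** If customers enter at the first layer and advance layer by layer, the saving is at most the cube root of the depth, up to logarithms (Theorem 2).
3. **Sharpness.** Neither exponent can be lowered, even for policies that only switch products on and off (Proposition 3 and Theorem 3).
4. **Marginal costs.** In steady state, the suitably centered marginal cost of a customer over a horizon $t$ is $\tilde O(t^{2/3})$ with high probability (Proposition 1). This is the Kardar–Parisi–Zhang (KPZ) exponent, obtained as an upper bound without translation invariance or one-dimensional geometry.

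### 1.2 Literature Review

**Static versus dynamic pricing.** Besbes, Elmachtoub and Sun (2022) prove constant-factor guarantees for static prices in loss systems. Bergquist and Elmachtoub (2023) do so for one $M/M/c$ queue with waiting costs and an occupancy threshold. Like them, we compare a dynamic policy with a static policy built from its average arrival rate. Kim and Randhawa (2018) quantify the value of dynamic pricing for one queue in a large market. For networks, Suk and Wang (2017) treat finite-buffer tandem lines with a large first buffer, and Elmachtoub and Shi (2026) treat closed vehicle-sharing systems. In production lines, Spearman and Zazanis (1992) show that controlled release can beat Poisson release. To our knowledge, the worst-case growth of this advantage with route length has not been determined for general networks.

**Long lines and second-class particles.** Mountford and Prabhakar (1995) show that an exogenous stationary ergodic stream becomes Poisson after many exponential servers. For one line of identical single servers, the exponent $1/3$ is the familiar one from last-passage percolation (Johansson 2000). Balázs and Komjáthy (2008) and Balázs, Komjáthy and Seppäläinen (2012) prove $t^{2/3}$ fluctuations of a second-class particle in homogeneous totally asymmetric zero-range processes on $\mathbb Z$. Their bounds are two-sided and concern the particle's position. Ours is an upper bound on its conditional mean cost, on inhomogeneous directed graphs.

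**Borrowed techniques.** We use the basic coupling of attractive particle systems (Andjel 1982) and the Mecke formula (Last and Penrose 2017). The differential inequality in Proposition 1 is in the style of sharp-threshold arguments (Russo 1982). Lemma 6 is a known type of estimate, which we prove by the method of Emrah, Janjigian and Seppäläinen (2020).

### 1.3 Organization and General Notation

Section 2 gives the model. Section 3 studies marginal costs, Section 4 bounds the value of dynamic control, and Section 5 shows sharpness. Proofs are in the appendices.

We write $|y|=\sum_k y_k$ and $\nabla_kf(y)=f(y+e_k)-f(y)$. The index $0$ denotes the exit, and $e_0=0$. Positive constants $C$ and $c$ may change from line to line, and $\tilde O$ hides powers of a logarithm.

## 2 Problem Formulation

**Network.** There is a finite set $\mathcal I$ of resources. Resource $i$ has $c_i$ exponential servers of rate $\mu_i$, and we write $\mu_i(m)=\mu_i\min(m,c_i)$. After service at $i$, a customer moves to $j\in\mathcal I\cup\{0\}$ with probability $p_{ij}$, where $p_{ii}=0$. Let $P=(p_{ij})_{i,j\in\mathcal I}$ and $G=\sum_{m\ge0}P^m$.

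**Assumption 1.** For all $i$, we have $1\le\mu_i\le B$, $c_i\le B$ and $G_{ii}\le B$.

Every acyclic network has $G_{ii}=1$.

For each $i$, each $m\le c_i$ and each destination $j$, there is a Poisson clock of rate $\mu_ip_{ij}$. When it rings, a customer moves from $i$ to $j$ if at least $m$ customers are at $i$.

**Static benchmark.** For a vector $\alpha\ge0$ of external arrival rates, put
$$\lambda=\alpha G,\qquad \Lambda=|\alpha|,\qquad L=|\lambda|/\Lambda .$$
Thus $L$ is the mean number of visits per customer.

**Assumption 2.** The vector $\alpha$ is *$\varepsilon$-regular*: $\varepsilon\le\lambda_i/(c_i\mu_i)\le1-\varepsilon$ for all $i$.

All constants depend only on $(B,\varepsilon)$. With Poisson arrivals, the stationary law $\nu_\alpha$ is a product of $M/M/c_i$ laws (Jackson 1957). Let $q_i(\lambda_i)$ be their means, and let $Q(\alpha)=\sum_iq_i(\lambda_i)$. Both $Q(\alpha)$ and $|\mathcal I|$ are of order $\Lambda L$.

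**Admission policies.** A policy $\pi$ consists of integrable cumulative admission counts $A_i(s)$, adapted to a filtration in which the clocks are Poisson. It may use the whole history, randomize, and admit batches at any instant. Simultaneous events are processed one at a time, with admissions last. The queue vector $N(s)$ starts empty.

The policy has *throughput* $\alpha$ along a sequence of horizons $T\to\infty$ if $\mathbb EA_i(T)/T\to\alpha_i$ for all $i$ and $\mathbb E|N(T)|/T\to0$. Along that sequence, set
$$Q^\pi=\liminf\frac1T\int_0^T\mathbb E|N(s)|\,ds .$$
In view of Little's law, we call $(Q(\alpha)-Q^\pi)/\Lambda$ the time saved per customer.

**Pricing.** Each price vector $x$ in a finite set $\mathcal X$ induces Poisson demand rates $\alpha(x)$ and a revenue rate $\mathrm{Rev}(x)$. Each customer in the network costs $h$ per unit time. A pricing policy predictably chooses a distribution $z$ on $\mathcal X$, from which potential customers are quoted independent draws. This gives rates $\alpha(z)=\sum_xz_x\alpha(x)$ and revenue $\mathrm{Rev}(z)=\sum_xz_x\mathrm{Rev}(x)$. A *static* policy keeps $z$ fixed, so the best static profit is
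$$\mathrm{STAT}=\max_z\{\mathrm{Rev}(z)-hQ(\alpha(z))\}.$$
Let $\mathrm{OPT}$ be the supremum of the limsup average expected profit over all pricing policies.

## 3 Marginal Congestion Cost

Fix $\alpha$ and a horizon $t\ge3$. Let $Y$ be the network with Poisson arrivals of rates $\alpha$, and put $r_k=q_k'(\lambda_k)$. Define
$$\Phi(y)=\sum_k\big(y_k-r_k\mu_k(y_k)\big),\qquad V(y)=\mathbb E_y\int_0^\infty e^{-s/t}\Phi(Y(s))\,ds,\qquad \chi_k=\nabla_kV,$$
with $\chi_0=0$. Thus $\chi_k(y)$ is the discounted delay caused by one more customer at $k$, less the steady-state marginal cost of the services she generates. It measures how much better or worse than usual the state $y$ is for a sale. The trivial bound is $|\chi_k|\le Ct$.

**Proposition 1.** *Under Assumption 1, there are constants $C_0,t_0$ such that, for every $(\varepsilon/2)$-regular $\alpha$, every $t\ge t_0$ and every $i$,*
$$\nu_\alpha\big(|\chi_i|>M(t)\big)\le t^{-20},\qquad\text{where } M(t)=C_0\,t^{2/3}\log^5t .$$

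The proof improves an arbitrary bound $K$ on the $\chi_j$. Averaging $\chi$ over the next $w$ resources of a route changes it by about $w$. Since $\nabla_j\chi_k=\nabla_k\chi_j$, the average has sensitivity about $K/\sqrt w$ to any one customer. Its fluctuations are then at most about $\delta t+K/(\delta\sqrt w)$, by comparison with a relative change $\delta$ in load. Taking $w$ slightly above $t^{2/3}$ and $\delta$ slightly above $t^{-1/3}$ halves $K$ until it reaches $M(t)$.

## 4 Performance of Static Pricing

Fix a policy with throughput $\alpha$ and $Q^\pi<\infty$. Write $\langle\cdot\rangle$ for long-run expected time averages. We take them along a subsequence that attains $Q^\pi$ and on which all averages used below converge. Flow balance gives $\langle\mu_k(N_k)\rangle=\lambda_k$.

Run two networks $N$ and $Y$ on the same clocks. Place $(N_k-Y_k)^+$ *surplus tokens* and $(Y_k-N_k)^+$ *deficit tokens* at resource $k$. They evolve as follows.

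- A ring used by only one network moves one token.
- An external arrival to $N$ creates a surplus token, and one to $Y$ creates a deficit token.
- Opposite tokens at the same resource cancel in pairs.

Let $Y^-\le Y^+$ be stationary networks on these clocks with rates $(1-\delta)\alpha$ and $(1+\delta)\alpha$. We give them ordered initial states and nested Poisson inputs, independent of the policy and the clocks. Then $N=Y^-+Z^1+Z^2-Z^3$, where
$$Z^1=(N-Y^+)^+,\qquad Z^2=(N\wedge Y^+-Y^-)^+,\qquad Z^3=(Y^--N)^+ .$$
The process $N\wedge Y^+$ is itself a network on the same clocks. Its admissions are the cancellations between $N$ and $Y^+$. Each $Z^a$ is therefore a family of tokens.

Let $F^a_k$ be the instantaneous rate at which tokens of family $a$ leave $k$ by service. For $\mathcal S\subseteq\mathcal I$, let $R^a$ be the long-run rate at which they are created in $\mathcal S$ or enter it from outside.

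**Proposition 2.** *Under Assumptions 1 and 2, there is a constant $C_1$ such that, for $t\ge t_0$, $C_1M(t)/t\le\delta\le\varepsilon/2$ and every $\mathcal S$,*
$$\sum_{k\in\mathcal S}\big(\langle N_k\rangle-q_k(\lambda_k)\big)\ge c\delta\sum_{k\in\mathcal S}\langle F^1_k+F^3_k\rangle-CM(t)(R^1+R^2+R^3)-C\delta^2|\mathcal S| .$$

Taking $\mathcal S=\mathcal I$ gives the main result.

**Theorem 1.** *Under Assumptions 1 and 2, every admission policy with throughput $\alpha$ satisfies*
$$Q^\pi\ge Q(\alpha)-C\Lambda\sqrt L\,\log^{10}(2L).$$

The positive term in Proposition 2 yields more when control is confined to the first layer.

**Theorem 2.** *Suppose in addition that the resources form $\bar L$ layers, that all admissions are to layer 1, and that a customer served in one layer either exits or moves to the next layer. Then*
$$Q^\pi\ge Q(\alpha)-C\Lambda\bar L^{1/3}\log^{10}(2\bar L).$$

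**Corollary 1.** *Suppose Assumption 1 holds and every $\alpha(x)$ is $\varepsilon$-regular. Let $\Lambda_z,L_z$ correspond to $\alpha(z)$. Then*
$$\mathrm{OPT}-\mathrm{STAT}\le Ch\max_z\Lambda_z\sqrt{L_z}\,\log^{10}(2L_z).$$
*For the networks of Theorem 2, the gap is also at most $Ch\bar L^{1/3}\log^{10}(2\bar L)\max_z\Lambda_z$.*

## 5 Sharpness of the Exponents

The first construction sells an additional product whenever its marginal delay is below the median.

**Proposition 3.** *Consider a line of $\ell$ single servers of rate 1, with $\ell$ large. There are $\eta=\Theta(\ell^{-1/3})$ and a policy with throughput $\alpha=1/4+\eta$ such that $Q^\pi\le Q(\alpha)-c\ell^{1/3}$. The policy admits a Poisson stream of rate $1/4$ and switches a second stream of rate $2\eta$ on and off.*

This policy controls only an $O(\ell^{-1/3})$ fraction of the traffic. Small side entrances can therefore repeat the saving many times along a route.

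**Theorem 3.** *There are acyclic networks of unit-rate single servers, with utilizations in $[1/4,1/3]$ and arbitrarily large $L$, in which some policy with throughput $\alpha$ satisfies*
$$Q^\pi\le Q(\alpha)-c\Lambda\sqrt L .$$
*These networks carry pricing instances that satisfy the hypotheses of Corollary 1 with $B=1$ and $\varepsilon=1/250$, and have $\mathrm{OPT}-\mathrm{STAT}\ge ch\Lambda\sqrt L$.*

## 6 Conclusion

Under Assumptions 1 and 2, the worst-case saving from dynamic control is $\sqrt L$ per customer, up to logarithms. The best static policy solves a concave maximization problem in the price frequencies, so it remains a tractable learning target when waiting is charged.

We have not optimized the logarithmic factors. The results concern long-run averages. They do not cover utilizations tending to zero or one, or the price-dependent internal routing and service rates allowed by Jia, Shi and Shen (2022).

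## References

- Andjel, E. D. (1982). Invariant measures for the zero range process. *Ann. Probab.* 10.
- Balázs, M., Komjáthy, J. (2008). Order of current variance and diffusivity in the rate one totally asymmetric zero range process. arXiv:0804.1397.
- Balázs, M., Komjáthy, J., Seppäläinen, T. (2012). Microscopic concavity and fluctuation bounds in a class of deposition processes. *Ann. Inst. H. Poincaré Probab. Statist.* 48.
- Bergquist, J., Elmachtoub, A. N. (2023). Static pricing guarantees for queueing systems. arXiv:2305.09168.
- Besbes, O., Elmachtoub, A. N., Sun, Y. (2022). Static pricing: Universal guarantees for reusable resources. *Oper. Res.* 70.
- Elmachtoub, A. N., Shi, J. (2026). Tight guarantees for static policies in vehicle sharing networks. arXiv:2610.13089.
- Emrah, E., Janjigian, C., Seppäläinen, T. (2020). Right-tail moderate deviations in the exponential last-passage percolation. arXiv:2004.04285.
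- Jackson, J. R. (1957). Networks of waiting lines. *Oper. Res.* 5.
- Jia, H., Shi, C., Shen, S. (2022). Online learning and pricing for network revenue management with reusable resources. *NeurIPS* 35.
- Johansson, K. (2000). Shape fluctuations and random matrices. *Comm. Math. Phys.* 209.
- Kim, J., Randhawa, R. S. (2018). The value of dynamic pricing in large queueing systems. *Oper. Res.* 66.
- Last, G., Penrose, M. (2017). *Lectures on the Poisson Process.* Cambridge University Press.
- Lee, H. L., Cohen, M. A. (1983). A note on the convexity of performance measures of $M/M/c$ queueing systems. *J. Appl. Probab.* 20.
- Mountford, T., Prabhakar, B. (1995). On the weak convergence of departures from an infinite series of $\cdot/M/1$ queues. *Ann. Appl. Probab.* 5.
- Russo, L. (1982). An approximate zero-one law. *Z. Wahrsch. Verw. Gebiete* 61.
- Spearman, M. L., Zazanis, M. A. (1992). Push and pull production systems: Issues and comparisons. *Oper. Res.* 40.
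- Suk, T., Wang, X. (2017). Optimal pricing for tandem queues: Does it have to be dynamic pricing to earn the most? arXiv:1707.00361.

## A Summary of Major Notation

| Symbol | Meaning |
|---|---|
| $\alpha,\lambda,\Lambda$ | external rates, resource flows, total throughput |
| $L,\bar L$ | mean number of visits, number of layers |
| $N,Y$ | controlled network, network with Poisson input |
| $\nu_\alpha,\ Q(\alpha)$ | product-form law and its mean population |
| $r_k$ | steady-state marginal cost $q_k'(\lambda_k)$ |
| $\chi_k,\ M(t)$ | centered marginal cost and its high-probability bound |
| $d_k(y)$ | $\mu_k(y_k+1)-\mu_k(y_k)=\mu_k\mathbf 1\{y_k<c_k\}$ |
| $\mathcal L$ | generator of $Y$ |
| $Z,F,R$ | token counts, service rates and entry rates |

## B Illustrative Example

This is the network used in Theorem 3. Let $\rho=1/4$, and let $\ell,\eta$ be as in Proposition 3. There are $J=\lceil1/\eta\rceil$ stages. Each stage has $W$ parallel lanes, and each lane is a line of $\ell$ unit-rate single servers.

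A customer who finishes a lane before the last stage continues with probability $\rho/(\rho+\eta)$, to a uniformly chosen lane of the next stage. All other customers who finish a lane exit. The external rate is $\rho+\eta$ per lane in stage 1 and $\eta$ per lane in later stages.

Every resource then has utilization $\rho+\eta$, and
$$\Lambda=W(\rho+J\eta)=\Theta(W),\qquad L=\Theta(J\ell)=\Theta(\ell^{4/3}).$$
A saving of order $\ell^{1/3}$ in every lane totals $\Theta(WJ\ell^{1/3})=\Theta(\Lambda\sqrt L)$.

## C Technical Results in Section 3

All rate vectors in this appendix are $(\varepsilon/4)$-regular. Unless indicated otherwise, $Y$ has law $\nu=\nu_\alpha$.

**Product-form facts.** Since $\lambda P\le\lambda$, $c\le\lambda_k\le C$ and $G_{jk}\le G_{kk}$,
$$\sum_j(P^m)_{jk}\le C,\qquad G_{jk}\le B. \tag{1}$$

We have $\nu(y+e_k)\mu_k(y_k+1)=\lambda_k\nu(y)$. Hence adding or removing one customer changes $\nu(y)$ by a bounded factor, and the marginals satisfy $\nu_k(m+j)\le Ce^{-cj}\nu_k(m)$. By Cheeger's inequality, each isolated $M/M/c_k$ queue has spectral gap at least $c$.

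Summation by parts and $\alpha=\lambda(\mathrm{Id}-P)$ give
$$\mathbb E\nabla_kf=\mathbb E\Big[f\Big(\frac{\mu_k(Y_k)}{\lambda_k}-1\Big)\Big],\qquad \mathbb E[f\mathcal LV]=-\sum_k\lambda_k\mathbb E\big[\nabla_kf\,(\chi-P\chi)_k\big]. \tag{2}$$
Similarly,
$$\mathrm{Cov}(f,\varphi(Y_k))=\mathbb E[\hat\varphi(Y_k)\nabla_kf],\qquad \hat\varphi(m)=\frac{\mathrm{Cov}(\varphi(Y_k),\mathbf 1\{Y_k>m\})}{\nu_k(m)} . \tag{3}$$
If $|\varphi(m)|\le C(1+m)$, then $|\hat\varphi(m)|\le C(1+m)$. For $\varphi(m)=m$, write $\sigma_k=\hat\varphi$. Then $\sigma_k\ge c$ and $\mathbb E\sigma_k(Y_k)=\mathrm{Var}\,Y_k=\lambda_kr_k$.

Finally, $q_k(\lambda)=\lambda/\mu_k+E_k(\lambda)\lambda/(c_k\mu_k-\lambda)$. The Erlang delay probability $E_k$ is positive, increasing and convex (Lee and Cohen 1983). On the regular range, therefore,
$$c\le q_k'\le C,\qquad c\le q_k''\le C. \tag{4}$$

**Probes.** Networks started from $y$ and $y+e_i$, with the same clocks and arrivals, differ by one customer until she exits. We call her a *probe*. Given the path of $Y$, she follows an independent $P$-route and leaves resource $k$ at rate $d_k(Y(s))$.

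Let $\tau$ be an independent exponential time of mean $t$. Define the probe's *cost* as her time in the network before $\tau$, minus $r_k$ for each visit to each resource $k$ completed before $\tau$. Then $\chi_i(y)$ is her expected cost.

We may drive a probe by an independent clock of rate $B$ with uniform marks, moving her when the mark is at most $d_k/B$. Since $d_k$ is nonincreasing, we obtain the following *comparison rule*. For a fixed route and marked clock, a probe that starts weakly behind another and sees weakly longer queues stays weakly behind.

**Lemma 1.**

(a) *$|\chi_i|\le Ct$, and $\chi_i$ is nondecreasing in $y$. For $\beta\ge0$, we have $\chi_i^{\alpha}\le\chi_i^{e^\beta\alpha}+C\beta t$, where the superscript denotes the arrival rates.*

(b) *$\kappa_k:=\chi_k-(P\chi)_k+r_k\ge0$, and $\mathcal L\chi_k=d_k\kappa_k-1+\chi_k/t$.*

(c) *The numbers $g_{ij}=\sup_y\nabla_j\chi_i(y)$ satisfy $\sum_jg_{ij}\le Ct^3$.*

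**Proof of Lemma 1.** (a) Let $n$ be the number of rings of the probe's clock before $\tau$. Her cost is at most $C(\tau+n)$ in absolute value. Longer queues or additional arrivals delay her, which raises her cost. Replacing $r_k$ by $q_k'(e^\beta\lambda_k)$ changes the cost by at most $C\beta n$.

(b) Compare a probe at $k$ with one placed a step further along the same route. The first has cost at least that of the second minus $r_k$, so $\kappa_k\ge0$. For the identity, apply $\nabla_k$ to $\mathcal LV=V/t-\Phi$ and use
$$\nabla_k\mathcal LV=\mathcal L\chi_k+d_k(P\chi-\chi)_k .$$

(c) The extra customer at $j$ is a second probe, with an independent route and $n'$ rings before $\tau$. She can affect the first probe only if the first $n+1$ resources of one route meet the first $n'+1$ of the other. Given $(\tau,n,n')$, the probability of this event, summed over $j$, is at most
$$\sum_{m\le n}\sum_{m'\le n'}\sum_k(P^m)_{ik}\sum_j(P^{m'})_{jk}\le C(n+1)(n'+1).$$
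Hence $\sum_jg_{ij}\le C\,\mathbb E[(\tau+n)(n+1)(n'+1)]\le Ct^3$. **Q.E.D.**

For an integer $1\le w\le t$ and a resource $i$, define the route average
$$a_i=\sum_k\omega_k\chi_k,\qquad \omega_k=\frac1w\sum_{m<w}(P^m)_{ik}.$$
Then $\sum_k\omega_k\le1$, and (1) gives $\sum_k\omega_k^2\le B/w$.

**Lemma 2.** *For $S\ge4$ and $u=wS$,*
$$a_i(y)-Cw\le\chi_i(y)\le\mathbb E_ya_i(Y(u))+Cu+Ct\,\zeta(y),$$
*where $\zeta\ge0$ and $\mathbb E\zeta\le Cw^2e^{-cS}$.*

**Proof of Lemma 2.** The lower bound follows by iterating $\chi\ge P\chi-C$.

Call the probe *slow* if, at time $u$, she is still in the network and has completed fewer than $w$ visits. Let $\zeta(y)$ be the probability of this event. At time $u$, start a second probe $m<w$ steps along the same route. On $\{\tau>u\}$ her conditional expected cost is $(P^m\chi)_i(Y(u))$.

Unless the first probe is slow, the second stays behind her. The first then accrues at most $u$ before time $u$, and at most the second's cost afterwards. Thus
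$$\chi_i(y)\le u+e^{-u/t}\,\mathbb E_y(P^m\chi)_i(Y(u))+Ct\,\zeta(y).$$
Dropping the factor $e^{-u/t}$ costs at most $Cu$. Averaging over $m$ gives the upper bound.

It remains to bound $\mathbb E\zeta$. Split $[0,u]$ into $2w$ intervals of length $v=S/2$. A slow probe spends a whole interval in one of her first $w$ visits. Her route is independent of $Y$, so
$$\mathbb E\zeta\le2w^2\max_k\mathbb E\exp\Big(-\int_0^vd_k(Y(s))\,ds\Big).$$
Since $c_kd_k(Y)\ge c_k\mu_k-\mu_k(Y_k)$ and $c_k\mu_k-\lambda_k\ge\varepsilon/4$, it suffices to show
$$\mathbb P\Big(\int_0^v(\mu_k(Y_k)-\lambda_k)\,ds>\varepsilon v/8\Big)\le Ce^{-cv}. \tag{5}$$

Put $\psi_j=\sum_m(1-1/v)^m(P^m)_{jk}$ and $\psi_0=0$. Then $\psi-P\psi=e_k-P\psi/v$. By (1), the entries of $\psi$ and of $P\psi$ lie in $[0,B]$ and sum to at most $Cv$. Dynkin's formula for $U(y)=\sum_j\psi_j(y_j-q_j(\lambda_j))$ shows that the integral in (5) equals
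$$U(Y(0))-U(Y(v))+\mathcal M(v)+\frac1v\int_0^v\sum_j(P\psi)_j\big(\mu_j(Y_j)-\lambda_j\big)\,ds .$$
The martingale $\mathcal M$ has jumps of size at most $B$. Its predictable quadratic variation grows at rate at most
$$C\Big(\sum_l\alpha_l\psi_l^2+\sum_{j,l}\lambda_jp_{jl}(\psi_l-\psi_j)^2\Big)=2C\sum_j\lambda_j\psi_j(\psi-P\psi)_j\le C',$$
where the double sum includes $l=0$.

Each of the four terms therefore has moment generating function at most $e^{C\xi^2v}$ for $|\xi|\le c$. For the first two, use independence under $\nu$. For the last, use Jensen's inequality in time as well. Chernoff's bound gives (5). **Q.E.D.**

**Lemma 3.** *If $K\ge1$ and $\nu(|\chi_j|>K)\le t^{-2}$ for all $j$, then*
$$\max_k|\mathbb E\chi_k|\le C(w+K/\sqrt w)\log t .$$

**Proof of Lemma 3.** Write $\bar\chi=\mathbb E\chi$. Since $\mathrm{Cov}(\mu_k(Y_k),Y_k)=\lambda_k$, we have $\mathrm{Cov}(\Phi,Y_k)=0$. Take the covariance of $\mathcal LV=V/t-\Phi$ with $Y_k$. By (2) and (3),
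$$(\bar\chi-P\bar\chi)_k+\frac{r_k}{t}\bar\chi_k=-\frac{\mathrm{Cov}(\sigma_k(Y_k),\chi_k)}{\lambda_kt}. \tag{6}$$
At an index maximizing $|\bar\chi_k|$, the two terms on the left have the same sign. Hence
$$\max_k|\bar\chi_k|\le C\max_k|\mathrm{Cov}(\sigma_k(Y_k),\chi_k)| .$$
Equation (6) also gives $|\bar\chi-P\bar\chi|\le C$, so $|\mathbb E(\chi_k-a_k)|\le Cw$.

By the geometric tail of $Y_k$, any function $0\le f\le Ct$ satisfies
$$\mathbb E[(1+Y_k)f]\le C\log t\;\mathbb Ef+1. \tag{7}$$
Apply this to $f=\chi_k-a_k+Cw\ge0$. We obtain $|\mathrm{Cov}(\sigma_k,\chi_k-a_k)|\le Cw\log t$.

For the remaining part, let $\omega$ be the weights of $a_k$. The symmetry $\nabla_k\chi_l=\nabla_l\chi_k$, identity (2) and the Cauchy–Schwarz inequality give
$$\mathbb E\nabla_ka_k=\mathbb E\Big[\chi_k\sum_l\omega_l\Big(\frac{\mu_l(Y_l)}{\lambda_l}-1\Big)\Big]\le\frac{CK}{\sqrt w}.$$
Now use (3) with $\varphi=\sigma_k$ and (7) with $f=\nabla_ka_k$. This gives $|\mathrm{Cov}(\sigma_k,a_k)|\le CK\log t/\sqrt w+C$. **Q.E.D.**

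**Lemma 4.** *Let $\nu'$ be the product-form law for any regular rate vector. Suppose $K\ge1$ and $\nu'(|\chi_j|>K)\le\gamma$ for all $j$. Then, for every nondecreasing indicator function $f$ and every $S\ge1$,*
$$\mathrm{Cov}_{\nu'}(a_i,f)\le\frac{CKS}{\sqrt w}\,\mathrm{Cov}_{\nu'}(f,|Y|)+Cte^{-cS}+CSt^5\gamma .$$

**Proof of Lemma 4.** Let $\lambda'$ be the flows of $\nu'$. Let $Y^\circ$ consist of *independent* $M/M/c_k$ queues with arrival rates $\lambda'_k$. Its semigroup $H_s$ is reversible for $\nu'$ and has spectral gap at least $c$. Thus
$$\mathrm{Cov}_{\nu'}(a_i,f)\le\int_0^S\sum_j\lambda_j'\,\mathbb E_{\nu'}[\nabla_jf\,\nabla_jH_sa_i]\,ds+Cte^{-cS}. \tag{8}$$
In $Y^\circ$, an extra customer at $j$ either remains there or disappears. Therefore
$$0\le\nabla_jH_sa_i\le H_s\nabla_ja_i=\sum_k\omega_kH_s\nabla_k\chi_j .$$

Put $s'=\min(s,1)$, and let $n_k$ count the arrivals to queue $k$ during $(s-s',s]$. Given the path of $Y^\circ$, a customer added in this interval is still present at time $s$ with probability at least $e^{-B}$. The Mecke formula and $\nabla_k\chi_j\ge0$ give
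$$\mathbb E_y\big[\chi_j(Y^\circ(s))(n_k-\lambda_k's')\big]\ge e^{-B}\lambda_k's'\,H_s\nabla_k\chi_j(y).$$
Multiply by $\omega_k/\lambda_k'$ and sum over $k$. The $n_k$ are independent, so the Cauchy–Schwarz inequality yields
$$\nabla_jH_sa_i\le C(ws')^{-1/2}(H_s\chi_j^2)^{1/2}.$$

We have $H_s\chi_j^2\le K^2+Ct^2H_s\mathbf 1\{|\chi_j|>K\}$. By Markov's inequality, this is at most $2K^2$ outside a set of $\nu'$-measure $Ct^2\gamma$. On that set we use $\nabla_jH_sa_i\le\sum_k\omega_kg_{kj}$, whose sum over $j$ is at most $Ct^3$.

Insert these bounds into (8). The proof is completed by $\int_0^S(s')^{-1/2}ds\le2S$ and by $\sum_j\mathbb E_{\nu'}\nabla_jf\le C\,\mathrm{Cov}_{\nu'}(f,|Y|)$, which follows from (3). **Q.E.D.**

**Proof of Proposition 1.** Set
$$S=\log^3t,\qquad w=\lceil t^{2/3}\log^2t\rceil,\qquad \delta=t^{-1/3}\log^5t .$$
Then $\delta\sqrt w\ge S^2$ and $wS\le2\delta t$. Let $\mathcal H(m,K,\gamma)$ be the statement
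$$\nu_{e^\theta\alpha}\big(|\chi_j^{e^\theta\alpha}|>K\big)\le\gamma\quad\text{for all }j\text{ and all }|\theta|\le m\delta .$$
For large $t$ and $m\le\lceil\log t\rceil$, all these rates are $(\varepsilon/4)$-regular. We claim that, for a large constant $C_0$, $K\ge C_0\delta t$ and $\gamma\le t^{-2}$,
$$\mathcal H(m,K,\gamma)\ \Longrightarrow\ \mathcal H\big(m-1,\,K/2,\,t^8(\gamma+e^{-cS})\big). \tag{9}$$

**Nearby loads.** Fix $|\theta|\le(m-1)\delta$ and rename $e^\theta\alpha$ as $\alpha$. Keep the functions $\chi=\chi^\alpha$ fixed, and write $\mathbb E_\beta$ for expectation under $\nu_{e^\beta\alpha}$.

For $0\le\beta\le\delta$, this law stochastically dominates $\nu_\alpha$. Since $\chi_j$ is nondecreasing, this controls its lower tail and bounds its mean from below. The inequality $\chi_j\le\chi_j^{e^\beta\alpha}+C\delta t$ controls its upper tail and bounds its mean from above. For negative $\beta$ the roles are reversed. With Lemma 3, we obtain for $|\beta|\le\delta$
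$$\nu_{e^\beta\alpha}(|\chi_j|>2K)\le2\gamma,\qquad |\mathbb E_\beta a_i|\le K_1:=C\delta t+C(w+K/\sqrt w)\log t .$$

**Tails of the route average.** Let $K_2=K_1+K/8$, $f=\mathbf 1\{a_i>K_2\}$ and $\phi(\beta)=\mathbb E_\beta f$. Then
$$\phi'(\beta)=\mathrm{Cov}_\beta(f,|Y|),\qquad \mathrm{Cov}_\beta(a_i,f)\ge K\phi(\beta)/8 .$$
Lemma 4 gives
$$\phi'\ge\frac{c\sqrt w}{S}(\phi-\gamma_1),\qquad \gamma_1=Cte^{-cS}+CSt^5\gamma .$$
Since $\phi(\delta)\le1$, it follows that $\phi(0)\le\gamma_1+e^{-cS}$.

For the lower tail, take $f=\mathbf 1\{a_i\ge-K_2\}$ and $\phi=1-\mathbb E_\beta f$. The same inequality holds for $-\phi'$, and we integrate over $[-\delta,0]$. For large $t$, therefore,
$$\nu(|a_i|>K_2)\le t^6(\gamma+e^{-cS}).$$

**Return to the marginal cost.** Lemma 2 gives $\chi_i\ge a_i-Cw$ and
$$\chi_i(y)\le K_2+CwS+Ct\big[\mathbb P_y(a_i(Y(wS))>K_2)+\zeta(y)\big].$$
By stationarity and Markov's inequality, $|\chi_i|\le K_2+CwS+1$ outside a set of probability $t^8(\gamma+e^{-cS})$. For large $t$ this threshold is at most $K/4+C\delta t$, which is at most $K/2$ if $C_0$ is large. This proves (9).

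**Iteration.** The statement $\mathcal H(\lceil\log t\rceil,Ct,0)$ holds by Lemma 1. At most $\log t$ applications of (9) bring $K$ below $C_0\delta t=M(t)$. Throughout, for large $t$,
$$\gamma\le(2t^8)^{\log t}e^{-c\log^3t}\le t^{-20}.$$
**Q.E.D.**

## D Technical Results in Section 4

Write $M=M(t)$, and take $t_0\ge B$.

**Lemma 5.** *Let $Y$ be a stationary network with $(\varepsilon/2)$-regular rates and marginal costs $r_k$. Let $N$ run on the same clocks, with admissions adapted to a filtration in which the clocks and the arrivals of $Y$ are Poisson. Let $Z,F,R$ refer to one type of token. With sums over $k\in\mathcal S$, surplus tokens satisfy*
$$\sum r_k\langle F_k\rangle\le(1+CM/t)\sum\langle Z_k\rangle+CMR+C|\mathcal S|/t,$$
*and deficit tokens satisfy*
$$\sum r_k\langle F_k\rangle\ge(1-CM/t)\sum\langle Z_k\rangle-CMR-C|\mathcal S|/t .$$

**Proof of Lemma 5.** Let $\chi$ correspond to the rates of $Y$, and let $\tilde\chi$ be $\chi$ clipped to $[-M,M]$. In the long run, tokens leave $\mathcal S$ or are cancelled in it at rate at most $R$.

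**Surplus tokens.** Put $\bar Z_k=\min(Z_k,\lceil t\rceil)$, and consider the bounded process
$$\Psi=\sum_{k\in\mathcal S}\bar Z_k\tilde\chi_k(Y).$$
A surplus token moves only when $Y$ does not. Apart from the corrections listed below, the drift of $\Psi$ is $\mathcal D[\tilde\chi]$, where
$$\mathcal D[f]=\sum_{k\in\mathcal S}\big[\bar Z_k\mathcal Lf_k+F_k(Pf-f)_k\big].$$

A correction of size at most $2M$ occurs when a token is created, is cancelled, or crosses the boundary of $\mathcal S$. One may also occur when a token moves into or out of a resource with $Z_k\ge\lceil t\rceil$. By (1), such moves have rate at most $C\,\mathbf 1\{Z_k\ge t\}\le CZ_k/t$. Hence
$$|\langle\mathcal D[\tilde\chi]\rangle|\le CMR+\frac{CM}{t}\sum\langle Z_k\rangle . \tag{10}$$

Here $F_k=\mu_k(Y_k+Z_k)-\mu_k(Y_k)\le\bar Z_kd_k$. Lemma 1(b) therefore gives
$$\mathcal D[\chi]=\sum\big[(\bar Z_kd_k-F_k)\kappa_k+r_kF_k-\bar Z_k+\bar Z_k\chi_k/t\big]\ge\sum\big[r_kF_k-Z_k+\bar Z_k\chi_k/t\big]. \tag{11}$$

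**Deficit tokens.** Now $Z\le Y$. Use
$$\Psi=\sum_{k\in\mathcal S}Z_k\tilde\chi_k(Y-e_k),$$
whose expected absolute value is bounded. Let $\mathcal D$ denote its drift before creations, cancellations and boundary corrections. As above, $|\langle\mathcal D[\tilde\chi]\rangle|\le CMR$.

Fix $k$ with $Z_k\ge1$, and put $y=Y-e_k$ and $d=d_k(y)$. Concavity gives
$$F_k=\mu_k(Y_k)-\mu_k(Y_k-Z_k)\ge Z_kd,$$
with equality if $Z_k=1$.

A token that moves from $k$ to $l$ keeps the argument $y$. A token that stays during a service at $k$ has its argument changed to $y-e_k+e_l$. Summed over tokens and destinations, the latter events have rate
$$Z_k\mu_k(Y_k)-F_k=Z_k\mu_k(y_k)-(F_k-Z_kd).$$
The contribution of $k$ to $\mathcal D[\chi]$ is therefore
$$Z_k\big[\mathcal L\chi_k+d\,(P\chi-\chi)_k\big](y)+(F_k-Z_kd)\sum_{l\in\mathcal I\cup\{0\}}p_{kl}\big[\chi_l(y)-\chi_k(y-e_k+e_l)\big].$$

The first bracket equals $r_kd-1+\chi_k(y)/t$. The second term is present only if $Z_k\ge2$. Because $\chi$ is a gradient, its bracket equals $(\chi_l-\chi_k)(y-e_k)$. The sum over $l$ is thus $r_k-\kappa_k(y-e_k)\le r_k$. Consequently
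$$\mathcal D[\chi]\le\sum\big[r_kF_k-Z_k+Z_k\chi_k(Y-e_k)/t\big]. \tag{12}$$

**Clipping error.** Let $\xi=\chi-\tilde\chi$. A move from $j$ to $l$ changes $\xi_k$ by at most $g_{kj}+g_{kl}$, where $g_{k0}=0$. It leaves $\xi_k$ unchanged unless $|\chi_k|>M$ before or after the move. By (1) and Lemma 1(c), these bounds, weighted by the maximal transition rates, sum to at most $Ct^3$. Moves of the tokens themselves have rate at most $C$ per resource, and $|\xi|\le Ct$.

Every state at which $\xi$ is evaluated differs from $Y$ by a fixed shift of at most three customers. By Proposition 1, each exceptional event has probability at most $Ct^{-20}$. The token counts in $\Psi$ are at most $\lceil t\rceil$ or $Y_k$. The Cauchy–Schwarz inequality gives
$$\mathbb E|\mathcal D[\xi]|\le C|\mathcal S|\,t^4t^{-10}.$$
The same bound covers replacing $\chi$ by $\tilde\chi$ in the last terms of (11) and (12). Combining this with $|\tilde\chi|\le M$ and the two bounds on $\langle\mathcal D[\tilde\chi]\rangle$ proves the lemma. **Q.E.D.**

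**Proof of Proposition 2.** Let $r_k=q_k'(\lambda_k)$ and $r_k^\pm=q_k'((1\pm\delta)\lambda_k)$. We have
$$\mu_k(N_k)=\mu_k(Y_k^-)+F^1_k+F^2_k-F^3_k .$$
Flow balance gives $\langle F^1_k+F^2_k-F^3_k\rangle=\delta\lambda_k$. Convexity gives $\langle Y_k^-\rangle\ge q_k(\lambda_k)-r_k\delta\lambda_k$. Hence
$$\langle N_k\rangle-q_k(\lambda_k)\ge\langle Z^1_k-r_kF^1_k\rangle+\langle Z^2_k-r_kF^2_k\rangle-\langle Z^3_k-r_kF^3_k\rangle . \tag{13}$$

By (4), both $r_k^+-r_k$ and $r_k-r_k^-$ lie in $[c\delta,C\delta]$. Apply Lemma 5 to the pairs $(N,Y^+)$, $(N\wedge Y^+,Y^-)$ and $(N,Y^-)$. Put $\mathcal E=CM(R^1+R^2+R^3)+C|\mathcal S|/t$. If $C_1$ is large, we obtain
$$\begin{aligned}
\sum\langle Z^1_k\rangle&\ge\sum(r_k+c\delta)\langle F^1_k\rangle-\mathcal E,\\
\sum\langle Z^2_k\rangle&\ge\sum(r_k-C\delta)\langle F^2_k\rangle-\mathcal E,\\
\sum\langle Z^3_k\rangle&\le\sum(r_k-c\delta)\langle F^3_k\rangle+\mathcal E .
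\end{aligned}$$
Finally, $\langle F^2_k\rangle\le\langle\mu_k(Y_k^+)-\mu_k(Y_k^-)\rangle=2\delta\lambda_k$ and $1/t\le\delta^2$. Substitute into (13). **Q.E.D.**

**Proof of Theorem 1.** For bounded $L$, the claim follows from $Q(\alpha)\le C\Lambda L$. Otherwise, take $\mathcal S=\mathcal I$, $t=L^{3/4}$ and $\delta=C_1M/t$.

Tokens of family 1 are created by admissions, and tokens of family 3 by arrivals to $Y^-$. Each creation in family 2 cancels a token of family 1. Thus $R^1,R^2,R^3\le\Lambda$. Since $|\mathcal I|\le C\Lambda L$, Proposition 2 gives
$$Q(\alpha)-Q^\pi\le C\Lambda\big(t^{2/3}\log^5t+Lt^{-2/3}\log^{10}t\big)\le C\Lambda\sqrt L\log^{10}(2L).$$
**Q.E.D.**

**Proof of Theorem 2.** The flow through each layer is at most $\Lambda$, so each layer has at most $C\Lambda$ resources. Let $\mathcal S_m$ consist of layers $2^m+1,\dots,2^{m+1}$. We apply Proposition 2 to $\mathcal S_m$ with
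$$t=2^m,\qquad M_m=M(2^m),\qquad \delta_m=AM_m2^{-m},$$
where $A\ge C_1$ is a constant chosen below. This is allowed for $m\ge m_0$, where $m_0$ depends only on $A$, $B$ and $\varepsilon$. We also take $m_0$ large enough that $M_{m+1}\le2M_m$. All reference networks are coupled monotonically.

**Entry rates.** Let $f_m$ be the sum of $\langle F^1_k+F^3_k\rangle$ over layer $2^m$, computed with $\delta_m$. Set $f_m=0$ if that layer does not exist. Families 1 and 3 are created only in layer 1, so $R^1+R^3\le f_m$.

Family 2 enters $\mathcal S_m$ at rate at most $2\delta_m\Lambda$. It is created in $\mathcal S_m$ only by cancellations of family 1 there. Hence $R^2\le2\delta_m\Lambda+f_m$.

**The positive term.** The flow of families 1 and 3 is nonincreasing from layer to layer. Replacing $\delta_m$ by $\delta_{m+1}\le\delta_m$ changes their combined flow through a layer by at most $2\delta_m\Lambda$. Therefore
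$$\sum_{k\in\mathcal S_m}\langle F^1_k+F^3_k\rangle\ge2^m(f_{m+1}-2\delta_m\Lambda).$$

**Summation.** Proposition 2 now gives, with $c,C$ independent of $A$,
$$\sum_{k\in\mathcal S_m}\big(\langle N_k\rangle-q_k(\lambda_k)\big)\ge cAM_mf_{m+1}-CM_mf_m-CA^2\Lambda M_m^22^{-m}.$$
Choose $A$ with $cA\ge2C$, and sum over $m\ge m_0$ with $2^m<\bar L$. Each term $CM_{m+1}f_{m+1}$ is covered by the preceding positive term.

The initial term is at most $C\Lambda$, because $f_{m_0}\le2\Lambda$. The first $2^{m_0}$ layers contribute at least $-C\Lambda$. The remaining terms sum to at least $-C\Lambda\bar L^{1/3}\log^{10}(2\bar L)$. **Q.E.D.**

**Proof of Corollary 1.** Take a policy with finite limsup profit. Choose horizons attaining the limsup along which the expected price frequencies converge to some $z$. The average population is bounded along these horizons.

The total arrival rate is at most some $\Lambda_{\max}$, so
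$$\int_0^T\mathbb E|N(s)|\,ds\ge\frac{(\mathbb E|N(T)|)^2}{2\Lambda_{\max}} .$$
Hence $\mathbb E|N(T)|=o(T)$, and the policy has the $\varepsilon$-regular throughput $\alpha(z)$. Its profit is at most $\mathrm{Rev}(z)-hQ^\pi$. Apply Theorem 1 or Theorem 2. **Q.E.D.**

## E Technical Results in Section 5

Consider a line of $\ell$ unit-rate single servers, and write $Q_\ell(a)=\ell a/(1-a)$. Let $T^a$ be the time a probe takes to cross the stationary line with input rate $a$. In this appendix, probes are moved by the unused rings of the service clocks.

**Lemma 6.** *Uniformly for $a\in[1/5,1/3]$, we have $\mathbb E(T^a-Q_\ell'(a))^2\le C\ell^{4/3}$.*

**Proof of Lemma 6.** Under $\mathbb P_{a,b}$, start the line from $\nu_b$ and give it Poisson input $A$ of rate $a$. Fix $s>0$ and put $H=A(s)-|Y(s)|$. Changing the input rate to $b$ makes the line stationary, so
$$\mathbb E_{a,b}(b/a)^H=e^{(b-a)s}\Big(\frac{1-b}{1-a}\Big)^\ell . \tag{14}$$

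Let $S_k$ count the rings at server $k$, and let $D_k$ count its departures, with $D_0=A$. Then
$$D_k(s)=\min\Big\{S_k(s),\ \inf_{0\le u\le s}\big[Y_k(0)+D_{k-1}(u)+S_k(s)-S_k(u)\big]\Big\}.$$
Iterating this formula expresses $H=D_\ell(s)-|Y(0)|$ as $\min(H^{\rm in},H^{\rm init})$. The term $H^{\rm in}$ depends only on the input and the clocks. The term $H^{\rm init}$ depends only on the initial state and the clocks, and it drops by one when a customer is added at server 1. Thus the probe is still present at time $s$ exactly when $H^{\rm init}\le H^{\rm in}$.

For small $\theta>0$ and $v$ near $a$, put $v_\pm=ve^{\pm\theta}$ and $\Delta=v_++v_--2v=\Theta(\theta^2)$. Note that $(1-v_+)(1-v_-)=(1-v)^2-\Delta$.

First choose $v$ with $v_+=a$. Monotonicity, the Cauchy–Schwarz inequality and $H^{\rm in}\ge H$ give
$$\mathbb P(T^a\le s)^2\le\mathbb P_{v,v_+}(H=H^{\rm in})^2\le\mathbb E_{v,v_+}e^{\theta H}\;\mathbb E_{v,v_-}e^{-\theta H}\le\exp\Big(\Delta\Big[s-\frac{\ell}{(1-v)^2}\Big]\Big).$$
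The middle step uses that the law of $H^{\rm in}$ does not depend on the initial state. The last step is (14).

Next choose $v$ with $v_-=a$. In the same way,
$$\mathbb P(T^a>s)^2\le\mathbb P_{v_-,v}(H=H^{\rm init})^2\le\mathbb E_{v_-,v}e^{\theta H}\;\mathbb E_{v_+,v}e^{-\theta H}\le\exp\Big(-\Delta\Big[s-\frac{\ell}{(1-v)^2-\Delta}\Big]\Big).$$

Take $s=Q_\ell'(a)\mp u\ell$ and $\theta=c\min(u,1)$. This gives
$$\mathbb P(|T^a-Q_\ell'(a)|>u\ell)\le2\exp(-c\ell\min(u^3,u)).$$
Integrating proves the lemma. **Q.E.D.**

Let $\rho=1/4$, and let $\bar T(y)$ be the mean crossing time of a probe from state $y$ when the input rate is $\rho$.

**Lemma 7.** *We have $\mathbb ET^a=Q_\ell'(a)$. For large $\ell$, we have $\mathbb E_{\nu_\rho}|\bar T-Q_\ell'(\rho)|\ge c\ell^{2/3}$.*

**Proof of Lemma 7.** Add to a line of rate $a$ a Poisson stream of rate $\delta$. Give these extra customers lower preemptive priority, and serve them in arrival order. Each moves as a probe over the original customers and the earlier extra customers.

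By Little's law, her mean sojourn time is $[Q_\ell(a+\delta)-Q_\ell(a)]/\delta$. This lies between $\mathbb ET^a$ and $\mathbb ET^{a+\delta}$. Hence $\mathbb ET^a$ lies between the left and right difference quotients of $Q_\ell$ at $a$, which proves the first claim.

Now let $\delta=\ell^{-1/3}$ and $w=K\ell^{2/3}$, for a large constant $K$. Run four lines from time $-\infty$ on the same clocks, with nested inputs:

1. rate $\rho$ at all times;
2. rate $\rho+\delta$ on $(-w,0]$, and $\rho$ otherwise;
3. rate $\rho+\delta$ up to time 0, and $\rho$ afterwards;
4. rate $\rho+\delta$ at all times.

Let $T_1\le T_2\le T_3\le T_4$ be the crossing times of probes inserted at time 0. By the preceding argument,
$$\mathbb ET_3=\frac{Q_\ell(\rho+\delta)-Q_\ell(\rho)}{\delta}\ge Q_\ell'(\rho)+\ell^{2/3}.$$

Insert another probe into line 4 at time $-w$, with crossing time $T_4'$. She stays weakly behind all customers by which lines 2 and 3 differ. If the probe of line 2 never catches her, then $T_2=T_3$. Otherwise that probe stays weakly ahead of her from then on, and $T_1\le T_4'-w$.

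By Lemma 6, the latter event has probability at most $C/K^2$, and $\|T_4-T_1\|_2\le C\ell^{2/3}$. For large $K$, the Cauchy–Schwarz inequality therefore gives
$$\mathbb ET_2\ge Q_\ell'(\rho)+\ell^{2/3}/2 .$$

The state of line 2 at time 0 has a density $D$ with respect to $\nu_\rho$. The Poisson likelihood ratio gives $\mathbb ED^4\le e^{C\delta^2w}\le C$. With $f=\bar T-Q_\ell'(\rho)$, Hölder's inequality yields
$$\ell^{2/3}/2\le\mathbb E[Df]\le\|D\|_4\|f\|_1^{1/2}\|f\|_2^{1/2}.$$
Since $\|f\|_2\le C\ell^{2/3}$, the second claim follows. **Q.E.D.**

**Proof of Proposition 3.** Let $Y$ be a stationary line fed only by the base stream of rate $\rho$. The firm can track $Y$ by simulating its initial state and the rings of idle servers.

Choose $\vartheta(y)\in[0,1]$ equal to 1 where $\bar T$ is below its median and 0 where it is above, with $\mathbb E\vartheta=1/2$. By Lemma 7,
$$\mathbb E[\vartheta\bar T]=\tfrac12Q_\ell'(\rho)-\tfrac12\mathbb E|\bar T-\operatorname{med}\bar T|\le\tfrac12Q_\ell'(\rho)-c\ell^{2/3}.$$

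Potential extra customers arrive at rate $2\eta$. Admit each with probability $\vartheta(Y(s))$, so that the throughput is $\rho+\eta$. For accounting, give them the lower priority used in Lemma 7. This does not change the total queue lengths.

An admitted extra customer is no slower than a probe in the line that admits all potential customers. By Little's law, the stationary mean number of extra customers is at most
$$\begin{aligned}
2\eta\,\mathbb E[\vartheta\,T^{\rho+2\eta}]&\le2\eta\big(\mathbb E[\vartheta\bar T]+Q_\ell'(\rho+2\eta)-Q_\ell'(\rho)\big)\\
&\le\eta Q_\ell'(\rho)-c\eta\ell^{2/3}+C\eta^2\ell .
\end{aligned}$$

Convexity gives $Q_\ell(\rho)+\eta Q_\ell'(\rho)\le Q_\ell(\rho+\eta)$. Taking $\eta$ to be a small constant times $\ell^{-1/3}$ leaves a saving of at least $c\ell^{1/3}$. A line that starts empty and receives the same admissions is dominated by this stationary line. **Q.E.D.**

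**Proof of Theorem 3.** We use the network of Appendix B, with $\ell$ large enough that $\rho+\eta\le1/3$.

**An ideal system.** We construct, stage by stage, a stationary system $N^\circ$ in which every lane is the controlled line of Proposition 3. Stage 1 receives independent Poisson base streams of rate $\rho$.

Suppose the lanes of one stage are independent copies of the controlled line. The transfers into any given lane of the next stage have intensity
$$\iota(s)=\frac{\rho}{\rho+\eta}\times(\text{fraction of lanes whose last server is busy}).$$
This has mean $\rho$ and variance at most $1/W$. Keep each transfer with probability $\min(1,\rho/\iota)$, and add artificial arrivals at rate $(\rho-\iota)^+$.

The resulting base streams have constant intensity $\rho$. They have no jumps in common with each other or with the new stage's clocks and extra streams. By Watanabe's characterization, all these processes are independent Poisson processes. The lanes of the new stage are thus again independent controlled lines.

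Transfers are dropped at rate $\mathbb E(\iota-\rho)^+\le W^{-1/2}$ per lane. By Proposition 3,
$$\mathbb E|N^\circ|\le Q(\alpha)-cWJ\ell^{1/3}.$$

**The actual policy.** The actual network $N$ starts empty and uses the same clocks. It admits the base customers of stage 1 and all extra customers admitted by $N^\circ$. This policy is non-anticipating.

We have $N\le\bar Y$, where $\bar Y$ is the stationary network that admits those base customers and all potential extra customers. Its utilizations are at most $2(\rho+\eta)\le2/3$. By Burke's theorem, each $\bar Y_k$ is a stationary $M/M/1$ queue. In particular, $\mathbb E|N(s)|$ is bounded, so the policy has throughput $\alpha$.

Surplus tokens of $N$ over $N^\circ$ are created only when a transfer is dropped. Each visits a layer at most once. By symmetry among lanes, they enter any given resource at long-run rate at most $JW^{-1/2}$. Every token at $k$ has entered since $\bar Y_k$ was last zero. For any $u>0$, therefore,
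$$\langle(N_k-N_k^\circ)^+\rangle\le uJW^{-1/2}+\mathbb E\big[\bar Y_k(0);\ \bar Y_k>0\text{ on }[-u,0]\big].$$
The last term tends to zero as $u\to\infty$, uniformly in $k$ and $W$. Choose $u$ and then $W$ so that the right side is at most $1/\ell$. Then
$$Q(\alpha)-Q^\pi\ge WJ(c\ell^{1/3}-1)\ge c'\Lambda\sqrt L .$$

**The pricing instance.** Keep the base product on at a fixed price. At each lane entrance $i$, offer an extra product that is either off or has demand $2\eta$ at price $h\,\partial_iQ(\alpha)$.

Under every price vector, the utilizations are at most $2/3$ and at least
$$\rho\Big(\frac{\rho}{\rho+\eta}\Big)^{J-1}\ge\frac{e^{-4}}4>\frac1{250}.$$
A static policy with rates $\alpha'$ earns $h[\nabla Q(\alpha)\cdot\alpha'-Q(\alpha')]$ plus a constant. By convexity, this is maximized at $\alpha'=\alpha$, which is attained by offering each extra product with probability $1/2$.

The policy constructed above earns the same revenue and saves at least $c'h\Lambda\sqrt L$ in waiting cost. **Q.E.D.**
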